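# The Least Cost of Mistrust in Fair Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair representation allows data to be released to a user who is not trusted to avoid discrimination. The accuracy lost in this way is known as the *cost of mistrust*. When the target is smooth but unknown to the data producer, existing guarantees bound this cost by a reconstruction error. We show that the producer can do better, and we determine how much better. For two overlapping groups of equal size whose distributions are close, the least worst-case cost over $L$-Lipschitz targets is asymptotic to $L\mathcal E/(2\log_2(1/\mathcal E))$. Here $\mathcal E$ is the smallest reconstruction error that meets the required level of statistical parity. The optimal representation spreads its distortion over many length scales. For $k$ groups in dimension $d$, we find the least asymptotic cost up to universal constants, and the saving can grow by a further factor of order $\sqrt{\min(k,d)}$.

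## 1 Introduction

Organizations that hold data about people often pass it to others who make decisions about those people. A credit bureau, for example, supplies records to many lenders. Fair representation learning (Zemel et al. 2013) alters the records before release, so that no decision based on them can strongly favour one sensitive group.

McNamara, Ong, and Williamson (2019) analysed this arrangement in terms of a *data producer*, a *data user* and a *data regulator*. They gave a formula for the cost of mistrust and used the smoothness of the target to obtain a guarantee which the producer can check without labels (their Theorem 3). For a user who seeks accuracy on a target with $L$-Lipschitz conditional probability, it states that releasing $Z$ in place of $X$ has

$$\text{cost of mistrust}\le L\,\mathbb E\|X-Z\|. \tag{1}$$

They proposed training the representation to make the right side small. The best guarantee obtainable in this way is $L\mathcal E$, where $\mathcal E$ is the least reconstruction error the regulator's constraint allows. We ask what the best guarantee of any kind is.

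### 1.1 Contributions of This Paper

*Scientific significance:* We show that reconstruction error does not give the right order of the cost. For two overlapping groups whose disparity tends to zero, the optimal guarantee is

$$(1+o(1))\,\frac{\kappa L\mathcal E}{\log_2(1/\mathcal E)}.$$

The constant $\kappa\in[1/2,1]$ depends only on the group sizes, and equals $1/2$ when they are equal. The saving arises because a Lipschitz target cannot be sensitive to displacements of all lengths in the same place.

*Policy significance:* The producer can promise users a smaller loss while giving the regulator the same fairness guarantee. Reconstruction error alone cannot identify the representations that achieve this, since repairs with equal transport cost can differ in cost of mistrust by an unbounded factor.

*Novel technical results:* For two groups, we prove in every compact metric space that no more than a logarithmic factor can be saved (Theorem 1). We evaluate $\kappa$ for equal groups (Theorem 2) and construct a representation with a non-asymptotic, dimension-free guarantee (Theorem 3). Our main result gives matching upper and lower bounds, including the constant, for exact and approximate parity (Theorem 4). For many groups we identify the quantity that replaces reconstruction error (Theorem 5).

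Each result is followed by a proof idea. Appendix A summarizes the bounds, Appendix B gives full proofs and Appendix C gives examples.

## 2 Background

For a *known* target, the price of statistical parity is well understood (Menon and Williamson 2018; Zhao and Gordon 2022; Xian, Yin, and Zhao 2023). Agarwal and Deshpande (2022) showed that a producer who knows the target and the sensitive variable can match the best fair classifier exactly. Their representation depends on the target, so it gives no guarantee for other targets. Lechner et al. (2021) proved impossibility results for representations shared between tasks, under distribution shift or for equalized odds.

For an *unknown* target, the usual approach transports each group to a common distribution (Feldman et al. 2015). The results closest to ours are (1) and Theorem 4.3 of del Barrio et al. (2018), which bounds excess error using a quadratic transport cost. Those authors point out that their result is only an upper bound. Jiang et al. (2019) relate the Wasserstein-1 barycenter to the number of decisions that a repair changes. We know of no earlier guarantee for Lipschitz targets that is of smaller order than the transport cost.

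We borrow several tools. The connection between couplings and signals independent of a sensitive variable is developed by Strack and Yang (2024). The reflection argument and induction behind Theorem 2 are adapted from the chessboard estimate of Giuliani, Lebowitz, and Lieb (2009), who treat a different energy. Identity (8) is a known exercise (KAIST 2011). Theorem 5 uses a maximal function in the manner of Nguyen (2006), and random partitions in the manner of Lee and Naor (2005). For transport duality and Beckmann's minimal flow problem, see Santambrogio (2015).

## 3 Cost of Mistrust vs Reconstruction Error

We define the producer's problem and then express both quantities in terms of matchings between groups.

### 3.1 Cost of Mistrust

The input $X$ lies in a compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior and diameter $D$. Let $U$ be the uniform distribution on $\mathcal X$. Until Section 5 the sensitive variable $S$ is binary. Group $s$ has probability $\pi_s>0$ and input distribution $P_s$, and $\pi_{\min},\pi_{\max}$ are the smaller and larger of $\pi_0,\pi_1$. Let $m:=P_0\wedge P_1$ be the common part of the two distributions, so that $\varepsilon:=1-m(\mathcal X)$ is their total variation distance.

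A representation $f$ is a possibly randomized map from $(X,S)$ to a variable $Z$ in a standard Borel space. As in Feldman et al. (2015) and Agarwal and Deshpande (2022), the producer sees $S$. Section 4.3 treats deterministic maps of the input alone. The user makes a positive decision with probability $g(Z)$.

**Definition 1** (Fair representation). *For $\tau\ge0$, the representation $f$ is $\tau$-fair if $|\mathbb E[g(Z)|S=1]-\mathbb E[g(Z)|S=0]|\le\tau$ for every $g$ with values in $[0,1]$.*

The binary target satisfies $p(Y=1|X,S,Z)=\eta_Y(X)$, where $\eta_Y$ is $L$-Lipschitz. False positives cost $c\in(0,1)$ and false negatives cost $1-c$. With $u:=\eta_Y-c$, the risk of a decision $\hat Y$ is a constant minus $\mathbb E[u(X)\hat Y]$. Let $\mathcal U$ be the set of all such $u$, and let $b:=\min(c,1-c)/L$. Every $L$-Lipschitz function bounded in absolute value by $Lb$ belongs to $\mathcal U$.

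**Definition 2** (Cost of mistrust). *The cost $C(f,u)$ is the least risk using $Z$ minus the least risk using $X$. Writing $u_\pm:=\max(\pm u,0)$,*

$$C(f,u)=\mathbb E\min\big(\mathbb E[u_+(X)|Z],\ \mathbb E[u_-(X)|Z]\big). \tag{2}$$

McNamara, Ong, and Williamson also allow a fairness penalty of weight $\lambda$ in the risk, and (2) is their case $\lambda=0$. When $Z$ is independent of $S$, the penalty is affine in $\mathbb Eg(Z)$. It then only shifts $u$ by a constant and adds a term that does not depend on $f$. Our upper bounds on $C$ hold for all $L$-Lipschitz $u$, including these shifts.

**Definition 3** (Least cost of mistrust). *Let*

$$M_\tau:=\inf_{f\ \tau\text{-fair}}\ \sup_{u\in\mathcal U}C(f,u).$$

*Define $M^{\rm fair}_\tau$ in the same way, but comparing with the best decision based on $(X,S)$ whose statistical parity is at most $\tau$ in absolute value.*

Thus $0\le M^{\rm fair}_\tau\le M_\tau$, and $M^{\rm fair}_\tau$ excludes the loss that a trusted fair user would also suffer.

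### 3.2 Reconstruction Error

Let $\mathcal E_\tau$ be the infimum of $\mathbb E\|X-Z\|$ over $\tau$-fair representations with values in $\mathcal X$. The proof of (1) applies to these representations and gives $M_\tau\le L\mathcal E_\tau$.

**Definition 4** (Matching). *A $\tau$-matching is a measure $\Gamma$ on $\mathcal X^2$ of mass at least $1-\tau$ whose marginals are at most $P_0$ and $P_1$. Let $W_\tau$ be the least value of $\int\|x-y\|\,d\Gamma$ over $\tau$-matchings.*

The loss from giving two matched individuals the same decision is described by

$$\varphi(a,a'):=\min(\pi_0|a|,\pi_1|a'|)\,\mathbf 1(aa'<0).$$

We write $\varphi_0$ for the same function without the weights $\pi_0,\pi_1$. The next lemma collects standard coupling facts in the form we need.

**Lemma 1** (Representations and matchings).

*(a) For every $\tau$-fair $f$ there is a $\tau$-matching $\Gamma$ with $C(f,u)\ge\int\varphi(u(x),u(y))\,d\Gamma$ for all $u$.*

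*(b) For every $\tau$-matching there is a $\tau$-fair $f$ giving equality for all $u$.*

*(c) $\mathcal E_\tau=\pi_{\min}W_\tau$.*

*(d) There is a 1-Lipschitz $\psi$ with $\int(\psi(y)-\psi(x))\,d\Gamma\ge W_\tau$ for every $\tau$-matching $\Gamma$.*

*(e) There is a measure $\gamma$ of mass at least $\varepsilon-\tau$, with marginals at most $P_0-m$ and $P_1-m$, such that $\int\|x-y\|\,d\gamma=W_\tau$. We call any such measure an excess plan.*

*Proof idea.* Match individuals who receive the same output. Conversely, release a matched pair without saying which member is the individual. The last two parts follow from transport duality. □

## 4 Costs for Two Groups

We first limit the possible improvement on (1), then construct a representation that achieves it.

### 4.1 Lower Bound

**Theorem 1** (Lower bound on cost of mistrust). *Let $\mathcal X$ be any compact metric space of diameter $D\le2b$, and let $W_\tau>0$. Then*

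$$M_\tau\ge\frac{L\mathcal E_\tau}{4\log_2(4D/W_\tau)}.$$

*Proof idea.* Compose $\psi$ with a triangular wave of random phase and random dyadic period. The losses of a matched pair, summed over periods, telescope to a quantity proportional to its increment in $\psi$. □

### 4.2 Upper Bound

Suppose group 0 has excess mass at $x$ and group 1 has excess mass at $y$. Choose intermediate stops $x_1,\dots,x_n$ where both groups are present. Match group 0 at $x$ with group 1 at $x_1$, group 0 at $x_1$ with group 1 at $x_2$, and so on until $y$ is reached. We call this a *relay*.

We use equally spaced stops, with the logarithm of the spacing drawn uniformly. Steps of length $t$ then occur with intensity proportional to $t^{-2}$, which leads to the following constant.

**Definition 5** (Relay constant). *For compactly supported $w:\mathbb R\to\mathbb R$, let*

$$I(w):=\iint_{x<y}\frac{\varphi(w(x),w(y))}{(y-x)^2}\,dx\,dy.$$

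*Let $K$ be the supremum of $I(w)$ over 1-Lipschitz $w$ vanishing outside $[0,1]$, and let $\kappa:=K/(\pi_{\min}\ln2)$.*

**Theorem 2** (Value of relay constant). *We have $\frac12\le\kappa\le\min\big(1,\frac{\pi_{\max}}{2\pi_{\min}}\big)$. In particular, $\kappa=\frac12$ for groups of equal size.*

*Proof idea.* For equal groups, cut $w$ at a zero and extend each half by odd reflection. On average this does not decrease $I$. Repeating the operation shows that triangular waves are asymptotically extremal. □

For an excess plan $\gamma$, let $\bar\gamma$ be the image of $d\gamma(x,y)\,ds$, $s\in[0,1]$, under $(x,y,s)\mapsto(1-s)x+sy$. It records where stops are needed.

**Theorem 3** (Upper bound on cost of mistrust). *Suppose that $N\bar\gamma\le m$ for some excess plan $\gamma$, and let $1\le A<N$. Then*

$$M_\tau\le\Big(1+\frac4A\Big)\frac{\kappa L\mathcal E_\tau}{\log_2(N/A)}.$$

*If $X$ has a log-concave density and $|p(S=1|X)-\pi_1|\le\delta\pi_0\pi_1$ with $0<\delta<1/2$, then the assumption holds with $N=(1-\delta)/\delta$.*

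*Proof idea.* Replace each pair in $\gamma$ by a relay whose steps are between $1/N$ and $1/A$ of its length. The assumption ensures that enough common mass is available at the stops. □

Taking $A=\ln N$ in the log-concave case gives $M_\tau\le(\kappa+o(1))L\mathcal E_\tau/\log_2(1/\delta)$ as $\delta\to0$. This holds uniformly in the dimension, the distribution and $\tau$.

### 4.3 Least Cost

We now state our main result.

**Theorem 4** (Least cost of mistrust). *Fix $\mathcal X$, $\pi_0$, $L$, $c$ and $\alpha>0$. Consider any sequence of triples $(P_0,P_1,\tau)$ such that*

$$P_0,P_1\ge\alpha U,\qquad 0<W_\tau\to0,\qquad \frac{\ln\varepsilon}{\ln W_\tau}\to1.$$

*Then both $M_\tau$ and $M^{\rm fair}_\tau$ equal*

$$(1+o(1))\,\frac{\kappa L\mathcal E_\tau}{\log_2(1/\mathcal E_\tau)}.$$

*Proof idea.* For the upper bound, perturb the relays slightly to spread out their stops. For the lower bound, compose $\psi$ with a randomly rescaled, nearly extremal $w$. A trusted fair user loses only $O(\varepsilon^{1+1/d})$, which is of lower order. □

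The last assumption says that $W_\tau/\varepsilon$ is not polynomially small in $\varepsilon$, so the disparity is not confined to microscopic distances. For example, let $P_s=(1-\varepsilon)\mu+\varepsilon\nu_s$, where $\mu$ has a density bounded below and $\nu_0,\nu_1$ are any fixed mutually singular distributions. If $\tau/\varepsilon\in[0,1)$ is fixed, then $W_\tau$ is a positive multiple of $\varepsilon$ by (3), and the theorem applies as $\varepsilon\to0$.

**Proposition 1** (Deterministic representations). *If $P_0,P_1$ have no atoms, then $M_\tau$ and $M^{\rm fair}_\tau$ are unchanged when $f$ must be deterministic with finitely many values.*

*Proof idea.* Divide $\mathcal X$ into small cells and split each cell according to the matching. □

The improvement therefore also occurs in the original model of McNamara, Ong, and Williamson, where $f$ is a deterministic map from the input space to itself. Take the input to be $(X,\zeta S)$ for small $\zeta>0$, and label the finitely many outputs by input points. An $L$-Lipschitz function of this input is within $L\zeta$ of one that depends only on $X$. By (2), $M_\tau$ changes by at most $L\zeta$, while $\mathcal E_\tau$ does not decrease.

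## 5 Costs for Many Groups

Now let $S\in\{1,\dots,k\}$ have probabilities $\pi_i>0$, and call $f$ 0-fair if $Z$ is independent of $S$. A second saving is available, because groups may move in different directions and a target has only one gradient at each point.

Let group $i$ have density $p+\delta\sigma_i$, where $p$ is a probability density bounded below by a positive constant. Each $\sigma_i$ has integral zero and belongs to $C_c^\infty$, the smooth functions with compact support in the interior of $\mathcal X$.

**Definition 6** (Directional flow cost). *For $v=(v_1,\dots,v_k)\in(\mathbb R^d)^k$, let $\|v\|_*:=\max_{\|\theta\|\le1}\sum_i\pi_i|\langle\theta,v_i\rangle|$. Let*

$$\mathcal B:=\inf\int_{\mathcal X}\|v(x)\|_*\,dx,$$

*where the infimum is over $C_c^\infty$ vector fields $v_i$ such that $\sigma_i-\operatorname{div}v_i$ is the same for all $i$.*

**Theorem 5** (Least cost of mistrust for many groups). *For every $k$ and $d$,*

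$$\frac{\mathcal B}{4}\le\liminf_{\delta\to0}\frac{M_0^{\rm fair}\log_2(1/\delta)}{L\delta}\le\limsup_{\delta\to0}\frac{M_0\log_2(1/\delta)}{L\delta}\le4\mathcal B.$$

*Proof idea.* Move members of group $i$ along $v_i$ for times spread over many scales, and bound the loss by a maximal function. Conversely, use the dual flow problem to choose the local direction of a random wave. □

In Appendix C we give an example in which every guarantee from (1) is too large by a factor of order at least $\sqrt{\min(k,d)}\,\log(1/\delta)$.

## 6 Conclusion

We have determined the least cost of mistrust for unknown Lipschitz targets when groups overlap and their disparity is small. The answer is asymptotically exact for two groups and within universal constants for many. In both cases, spreading distortion across scales improves on the reconstruction error bound.

The gain requires that the producer can identify the groups. It is large only for small disparities, which Theorem 1 shows is unavoidable for two groups. Open questions include a closed form for $\kappa$ when group sizes differ, the exact constant for many groups, and learning relays from finite samples.

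## A Summary of Bounds

None of these guarantees requires the producer to access the target variable.

| Setting | Reference | Least cost of mistrust |
|---|---|---|
| Earlier bound | (1) | at most $L\mathcal E_\tau$ |
| Two groups, any compact metric space with $D\le2b$ | Theorem 1 | at least $L\mathcal E_\tau/(4\log_2(4D/W_\tau))$ |
| Two groups, $N\bar\gamma\le m$ | Theorem 3 | at most $(1+4/A)\kappa L\mathcal E_\tau/\log_2(N/A)$ |
| Two groups, small disparity | Theorem 4 | $(1+o(1))\kappa L\mathcal E_\tau/\log_2(1/\mathcal E_\tau)$ |
| Many groups, small disparity | Theorem 5 | within a factor $4+o(1)$ of $L\delta\mathcal B/\log_2(1/\delta)$ |

## B Theorem Proofs

### B.1 Proof of Lemma 1 (Representations and Matchings)

The proof is valid in any compact metric space.

(a) Let $Q_s$ be the law of $Z$ given $S=s$, and let $P_s^z$ be the law of $X$ given $(Z,S)=(z,s)$. Fairness says that $Q:=Q_0\wedge Q_1$ has mass at least $1-\tau$. Hence $\Gamma:=\int P_0^z\otimes P_1^z\,dQ(z)$ is a $\tau$-matching.

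The excess risk of $g$ is the expectation of $e(X,Z)$, where $e(x,z):=u_+(x)(1-g(z))+u_-(x)g(z)\ge0$. We have

$$\pi_0e(x,z)+\pi_1e(y,z)\ge\varphi(u(x),u(y)).$$

Integrate against $P_0^z\otimes P_1^z\,dQ(z)$ and use $Q\le Q_s$.

(b) In group $s$, treat an individual as matched with probability equal to the density of the corresponding marginal of $\Gamma$ with respect to $P_s$. For a matched individual, draw a partner from $\Gamma$ conditionally on their input and release the ordered pair. Otherwise release $(X,S)$. Pairs have measure $\Gamma$ in both groups, so $f$ is $\tau$-fair. Equality follows from (2).

(c) Integrate $\pi_0\|x-z\|+\pi_1\|y-z\|\ge\pi_{\min}\|x-y\|$ as in (a). For the reverse inequality, use (b) and replace each pair by its member from the larger group, and each unmatched output by $X$.

(d), (e) Let $B_0,B_1$ be measures of equal mass $n$. Let $V$ be the least transport cost among measures $\Gamma$ with marginals at most $B_0,B_1$ and mass $|\Gamma|\ge n-\tau$. The measures satisfying the marginal constraints form a weakly compact convex set, so the minimum is attained. The minimax theorem gives

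$$V=\sup_{a\ge0}\Big(\min_\Gamma\Big[\int\|x-y\|\,d\Gamma+a(n-|\Gamma|)\Big]-a\tau\Big),$$

where the inner minimum has no mass constraint.

That minimum is the optimal transport cost for the metric $\min(\|x-y\|,a)$. Indeed, a partial plan can be completed arbitrarily, and a full plan can drop its pairs longer than $a$. By Kantorovich–Rubinstein duality,

$$V=\max_{\psi\ \text{1-Lipschitz}}\Big[\int\psi\,d(B_1-B_0)-\tau(\max\psi-\min\psi)\Big]. \tag{3}$$

The maximum is attained by the Arzelà–Ascoli theorem. Since (3) depends only on $B_1-B_0$, it has the same value for $B_s=P_s$ and $B_s=P_s-m$, proving (e). A $\tau$-matching omits equal masses, at most $\tau$, from $P_0$ and $P_1$. A maximizer in (3) therefore satisfies (d). □

### B.2 Proof of Theorem 1 (Lower Bound on Cost of Mistrust)

Let $T_\omega(x):=\omega/4-\operatorname{dist}(x,\omega\mathbb Z)$ be the triangular wave of period $\omega$. For $\theta$ uniform on $[0,\omega]$,

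$$\mathbb E\varphi_0(T_\omega(\theta),T_\omega(\theta+t))=\frac{\operatorname{dist}(t,\omega\mathbb Z)^2}{2\omega}. \tag{4}$$

Both sides are even and $\omega$-periodic in $t$, so it suffices to check $0\le t\le\omega/2$. In that case each of the two zeros in a period contributes $\omega^{-1}\int_0^t\min(a,t-a)\,da=t^2/(4\omega)$.

Consider periods with $\omega_j=2\omega_{j-1}$. Put $r_j:=\operatorname{dist}(t,\omega_j\mathbb Z)$ and $h_j:=r_j(1-r_j/\omega_j)$. Since $r_{j-1}=\min(r_j,\omega_{j-1}-r_j)$, we have $h_{j-1}=r_j(1-r_j/\omega_{j-1})$. Hence

$$h_j-h_{j-1}=r_j^2/\omega_j. \tag{5}$$

Fix $R>0$ and an integer $J\ge1$, and set $\omega_J=2R$. For $0\le t\le R$ we have $r_J=t$, so

$$\frac{r_J^2}{\omega_J}+\sum_{j=1}^J\frac{r_j^2}{\omega_j}=t-h_0\ge t-R2^{-J-1}. \tag{6}$$

Let $T$ be a wave with uniform phase and with period chosen uniformly from the list $\omega_1,\dots,\omega_J,\omega_J$. It is 1-Lipschitz and $|T|\le R/2$. By (4) and (6),

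$$\mathbb E\varphi_0(T(a),T(a'))\ge\frac{|a-a'|-R2^{-J-1}}{2(J+1)}\qquad\text{whenever }|a-a'|\le R. \tag{7}$$

Take $R=D$, $J=\lfloor\log_2(D/W_\tau)\rfloor+1$ and $u=L\,T\circ\psi\in\mathcal U$. Since $\varphi\ge\pi_{\min}\varphi_0$, Lemma 1(a) and (d) give, for every $\tau$-fair $f$,

$$\mathbb E_uC(f,u)\ge L\pi_{\min}\frac{W_\tau-D2^{-J-1}}{2(J+1)}\ge\frac{L\mathcal E_\tau}{4\log_2(4D/W_\tau)}.\qquad\square$$

### B.3 Proof of Theorem 2 (Value of Relay Constant)

Define $I_0$ as $I$, with $\varphi_0$ in place of $\varphi$.

*A bound for each component.* Let $(a,a+\ell)$ be a component of $\{w\ne0\}$. If $x$ lies in it and $y>x$ has the opposite sign, then $y\ge a+\ell$. Such pairs contribute at most

$$\int_0^\ell\frac{\min(s,\ell-s)}{\ell-s}\,ds=\ell\ln2$$

to $I_0$, and at most $\pi_0\ell\ln2$ to $I$. The same holds for pairs with $y$ in the component, with $\pi_1$ in place of $\pi_0$. Summing over components gives $\kappa\le1$.

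Since $\pi_{\min}\varphi_0\le\varphi\le\pi_{\max}\varphi_0$, it remains to prove that the supremum of $I_0$ is $\frac12\ln2$.

*Reduction to tents.* By monotone convergence we may assume that $\{w\ne0\}$ has finitely many components. Cut $[0,1]$ at zeros into intervals on which $w$ is alternately nonnegative and nonpositive. On each interval replace $w$ by the distance to the endpoints, with the appropriate sign. This does not decrease $I_0$.

Up to translation and sign, such a function is described by its word $\mathbf a=(\ell_1,\dots,\ell_n)$ of interval lengths. Allow any total length $|\mathbf a|:=\sum_i\ell_i$, and put

$$F(\mathbf a):=I_0(\mathbf a)-\tfrac12|\mathbf a|\ln2.$$

We show that $F\le0$, with asymptotic equality for long constant words.

*Constant words.* Summing (5) over all $j\in\mathbb Z$ with $\omega_j=2^j$ gives

$$\sum_{j\in\mathbb Z}2^{-j}\operatorname{dist}(t,2^j\mathbb Z)^2=t\qquad(t>0). \tag{8}$$

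Integrating against $dt/t^2$ on $[1,2]$ gives $\int_0^\infty\operatorname{dist}(s,\mathbb Z)^2s^{-2}ds=\ln2$.

A word of $n$ equal lengths $\ell$ is a piece of a triangular wave. For the full wave, (4) shows that the integral over $x\in[0,n\ell]$ and all $y>x$ equals $\frac12n\ell\ln2$. Hence $F\le0$ for this word. The pairs with $y>n\ell$ contribute at most $\int_0^{n\ell}\min(s,\ell/2)\,ds/s=O(\ell\ln(2n))$. Taking $\ell=1/n$ and $n\to\infty$ proves $\sup I_0\ge\frac12\ln2$.

*Reflection.* Write $\bar{\mathbf a}$ for the reversed word. We claim that

$$F(\mathbf a\mathbf e)\le\tfrac12F(\mathbf a\bar{\mathbf a})+\tfrac12F(\bar{\mathbf e}\mathbf e). \tag{9}$$

Place the junction at zero. The length terms, and the pairs lying on one side of zero, contribute equally to both sides of (9). For $x>0$ put $v_1(x):=w(-x)$ and $v_2(x):=-w(x)$. The pairs straddling zero contribute $H(v_1,v_2)$ on the left and $\frac12H(v_1,v_1)+\frac12H(v_2,v_2)$ on the right, where

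$$H(v,v'):=\int_0^\infty\!\!\int_0^\infty\frac{\varphi_0(v(x),-v'(y))}{(x+y)^2}\,dx\,dy.$$

Now use

$$\varphi_0(a,-a')=\sum_\pm\int_0^\infty\mathbf 1(\pm a>s)\mathbf 1(\pm a'>s)\,ds,\qquad\frac1{(x+y)^2}=\int_0^\infty re^{-rx}e^{-ry}\,dr.$$

They show that $H(v,v')$ is the $L^2$ inner product of $\Xi_v$ and $\Xi_{v'}$, where $\Xi_v(\pm,s,r):=\sqrt r\int_0^\infty e^{-rx}\mathbf 1(\pm v(x)>s)\,dx$. This proves (9).

*Induction.* We induct on the number of maximal runs of equal letters. The case of one run was proved above. If there are $2q$ runs, split after run $q$. Both words on the right of (9) have $2q-1$ runs, so $F\le0$.

If there are $2q+1\ge3$ runs, write the word as $\mathbf a\mathbf b\mathbf e$, with $\mathbf b$ the middle run. By induction, $F(\mathbf a\bar{\mathbf a})\le0$ and $F(\bar{\mathbf e}\mathbf e)\le0$. Apply (9) $n$ times, each time splitting just before the middle run. This gives

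$$F(\mathbf a\mathbf b\mathbf e)\le2^{-n}F(\bar{\mathbf e}\,\mathbf b^{2^n}\mathbf e)\le2^{-n}\big(F(\mathbf b^{2^n})+4|\mathbf e|\ln2\big).$$

The last step applies the component bound to pairs with a point in one of the outer blocks. Since $F(\mathbf b^{2^n})\le0$, letting $n\to\infty$ completes the proof. □

### B.4 Proof of Theorem 3 (Upper Bound on Cost of Mistrust)

*One relay.* Fix $x\ne y$ and put $\Lambda:=\ln(N/A)$. Draw $t$ with density $1/(t\Lambda)$ on $[1/N,1/A]$, and then $\theta$ uniformly from $[0,t]$. Place a stop at $(1-s)x+sy$ for each $s\in(\theta+t\mathbb Z)\cap(0,1)$. Let $x=x_0,x_1,\dots,x_{n+1}=y$ be the resulting chain. Given $t$, the stops have intensity $1/t\le N$ in the parameter $s$. We claim that every $L$-Lipschitz $u$ satisfies

$$\mathbb E\sum_{j=0}^n\varphi(u(x_j),u(x_{j+1}))\le L\|x-y\|\,\frac{K(1+4/A)}{\Lambda}. \tag{10}$$

On $[0,1]$ define $w(s):=u((1-s)x+sy)/(L\|x-y\|)$, which is 1-Lipschitz. Clip its values to $[-1/A,1/A]$. This leaves the loss of each step unchanged, because values of opposite sign at distance at most $1/A$ already lie in that range.

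Extend $w$ on each side by keeping it constant for a length $1/A$ and then taking it linearly to zero over a further length $1/A$. The result is 1-Lipschitz and supported on an interval of length $1+4/A$. By scaling, $I(w)\le K(1+4/A)$.

Because of the constant extension, the first and last steps can be lengthened to $t$ without changing their losses. Averaging over $\theta$ and $t$ bounds the left side of (10) by

$$\frac{L\|x-y\|}{\Lambda}\int_{1/N}^{1/A}\frac{dt}{t^2}\int_{\mathbb R}\varphi(w(s),w(s+t))\,ds\le\frac{L\|x-y\|}{\Lambda}I(w).$$

This proves (10).

*Assembling the matching.* Define

$$\Gamma':=\int\mathbb E\sum_{j=0}^n\delta_{(x_j,x_{j+1})}\,d\gamma,\qquad \rho:=\int\mathbb E\sum_{j=1}^n\delta_{x_j}\,d\gamma.$$

Each marginal of $\Gamma'$ is the corresponding marginal of $\gamma$ plus $\rho$. Also $\rho\le N\bar\gamma\le m$. Add to $\Gamma'$ the measure $m-\rho$ placed on the diagonal. The result has marginals at most $P_0,P_1$ and mass $|\gamma|+1-\varepsilon\ge1-\tau$, so it is a $\tau$-matching. Diagonal pairs have no loss. Lemma 1(b) and (10) give $M_\tau\le LW_\tau K(1+4/A)/\Lambda$, which is the stated bound.

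*The log-concave case.* Let $\mu$ be the law of $X$. Bayes' rule gives

$$\frac{d(P_1-P_0)}{d\mu}=\frac{p(S=1|X=\cdot)-\pi_1}{\pi_0\pi_1}.$$

Hence $|P_1-P_0|\le\delta\mu$ and $m\ge(1-\delta)\mu$. Both marginals of an excess plan are at most $\delta\mu$.

We use the following fact (Ambrosio, Gigli, and Savaré 2008, Section 9.4). For log-concave $\mu$ and $q,r>1$, the functional $\nu\mapsto\int(d\nu/d\mu)^r\,d\mu$ is convex along the displacement interpolation that is optimal for the cost $\|x-y\|^q$.

Recouple the two marginals optimally for this cost. Taking $r$th roots and letting $r\to\infty$ shows that every interpolating measure is at most $\delta\mu$. A weak subsequential limit as $q\downarrow1$ retains this bound and is optimal for $q=1$. It is an excess plan with $\bar\gamma\le\delta\mu\le m/N$. □

### B.5 Proof of Theorem 4 (Least Cost of Mistrust)

Write $W:=W_\tau$. The claimed value is asymptotic to $LKW/\ln(1/W)$.

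*Upper bound.* Set

$$r:=\frac{W}{D\varepsilon\ln^2(1/W)},\qquad N:=\frac{\alpha r^d}{\varepsilon}-2,\qquad A:=\ln N.$$

Since $W\le D\varepsilon$, we eventually have $r<1$. The assumptions give $\ln(1/r)=o(\ln(1/W))$. Hence $A\to\infty$ and $\ln(N/A)\sim\ln(1/W)$.

For each pair $(x,y)$ in an excess plan, draw $\xi\sim U$ and put $x':=(1-r)x+r\xi$ and $y':=(1-r)y+r\xi$. Step from $x$ to $x'$, follow the relay of Section B.4 to $y'$, and step to $y$.

For fixed $x,y,s$, the law of $(1-s)x'+sy'$ is at most $r^{-d}U$. The measure of all stops, including $x'$ and $y'$, is therefore at most

$$\varepsilon(N+2)r^{-d}U=\alpha U\le m.$$

We can assemble a $\tau$-matching as before. Each extra step loses at most $LrD$, because $\varphi(a,a')\le|a-a'|$. By (10),

$$M_\tau\le\frac{LKW(1+4/A)}{\ln(N/A)}+2\varepsilon LrD=(1+o(1))\frac{LKW}{\ln(1/W)}.$$

*Lower bound.* Fix a small $\zeta>0$. Choose $w$ as in Definition 5 with $I(w)>K-\zeta$, and extend it from $[0,1]$ with period one. Put $G(s):=\int_0^1\varphi(w(\theta),w(\theta+s))\,d\theta$. Then $\int_0^\infty G(s)s^{-2}ds>K-\zeta$, so there is a fixed $B\ge1$ with $\int_{1/B}^BG(s)s^{-2}ds\ge K-\zeta$.

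Let $\psi$ be as in Lemma 1(d), and set $\ell_0:=\zeta W/B$ and $\Lambda:=\ln(b/\ell_0)$. For a pair $(x,y)$ write $t:=\psi(y)-\psi(x)\le D$. We use two random elements of $\mathcal U$.

The first is $u_1:=L\ell\,w(\psi/\ell+\theta)$, where $\theta$ is uniform on $[0,1]$ and $\ell$ has density $1/(\ell\Lambda)$ on $[\ell_0,b]$. For $\zeta W\le t\le b/B$,

$$\mathbb E\varphi(u_1(x),u_1(y))=\frac L\Lambda\int_{\ell_0}^bG(t/\ell)\,d\ell=\frac{Lt}{\Lambda}\int_{t/b}^{t/\ell_0}\frac{G(s)}{s^2}\,ds\ge\frac{L(K-\zeta)t}{\Lambda}.$$

The second, $u_2$, is $L(\psi-a)$ clipped to $[-Lb,Lb]$, with $a$ uniform on an interval of length $D$ containing the range of $\psi$. If $t\ge b/B$, then $a$ falls in the middle third of $[\psi(x),\psi(y)]$ with probability at least $b/(3BD)$. The loss is then at least $\pi_{\min}Lb/(3B)$. So the expected loss is at least a positive constant independent of $W$.

Use $u_1$ with probability $1-\zeta$ and $u_2$ otherwise. Since $\Lambda\to\infty$, for all sufficiently small $W$ every pair satisfies

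$$\mathbb E\varphi(u(x),u(y))\ge(1-\zeta)\frac{L(K-\zeta)}{\Lambda}(t-\zeta W).$$

For $t<\zeta W$ this holds because the right side is negative. Lemma 1(a) and (d) give $M_\tau\ge(1-\zeta)^2L(K-\zeta)W/\Lambda$. Now use $\Lambda\sim\ln(1/W)$ and let $\zeta\downarrow0$.

*The trusted fair user.* We give the argument for any number of groups, with $m:=\bigwedge_sP_s\ge\alpha U$ and $\varepsilon:=1-m(\mathcal X)\le\alpha/2$.

If $u$ has no zero, a constant decision is optimal and fair. Otherwise let $u(x_0)=0$ and $r':=(2\varepsilon/\alpha)^{1/d}$. The set $E:=x_0+r'(\mathcal X-x_0)$ has $m(E)\ge2\varepsilon$, and $|u|\le LDr'$ on $E$.

Every group's acceptance rate under $\mathbf 1(u>0)$ lies between $m(u>0)$ and $m(u>0)+\varepsilon$. If $m(E\cap\{u>0\})\ge\varepsilon$, randomly reject within that set until all rates equal the lower endpoint. Otherwise randomly accept within $E\cap\{u\le0\}$ until all rates equal the upper endpoint. This gives exact parity and changes mass at most $\varepsilon$ in each group. Hence

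$$0\le M_\tau-M_\tau^{\rm fair}\le LD\varepsilon(2\varepsilon/\alpha)^{1/d}. \tag{11}$$

Under our assumptions the right side is $W^{1+1/d+o(1)}$, which is negligible. □

### B.6 Proof of Proposition 1 (Deterministic Representations)

Given $f$, take $\Gamma$ from Lemma 1(a). Partition $\mathcal X$ into finitely many cells $E_i$ of diameter at most $\zeta$. As there are no atoms, we can assign the output $(i,j)$ to a subset of $E_i$ in group 0 and a subset of $E_j$ in group 1, each of mass $\Gamma(E_i\times E_j)$, with the subsets disjoint within each group. Give each remaining individual a separate kind of output naming their cell and group. This deterministic map $f'$ is $\tau$-fair.

If $\tilde u$ is constant on cells, then $C(f',\tilde u)=\int\varphi(\tilde u(x),\tilde u(y))\,d\Gamma$. Both sides are 1-Lipschitz in the uniform norm of the target, and each $u\in\mathcal U$ is within $L\zeta$ of such a $\tilde u$. Thus $C(f',u)\le C(f,u)+2L\zeta$ for all $u\in\mathcal U$. Let $\zeta\downarrow0$. □

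### B.7 Proof of Theorem 5 (Least Cost of Mistrust for Many Groups)

By (11), $M_0-M_0^{\rm fair}=O(\delta^{1+1/d})$, so it suffices to treat $M_0$. Fix a small $\zeta>0$.

*Upper bound: the representation.* Fix fields $v_i$ as in Definition 6, with flows $\Phi^i_t$. Put $t_1:=1/\ln(1/\delta)$ and $\Lambda:=\ln(t_1/\delta)\sim\ln(1/\delta)$. Move an individual of group $i$ from $x$ to $\Phi_t^i(x)$, where $t\in[\delta,t_1]$ has sub-probability density

$$\frac{\delta}{\Lambda t^2\,(p(x)+\delta\sigma_i(x))}.$$

With the remaining probability, leave the individual in place. This is possible for small $\delta$, because the total probability of moving is $O(1/\Lambda)$.

The image of Lebesgue measure under $\Phi^i_t$ has density $1-t\operatorname{div}v_i+O(t^2)$, uniformly on $\mathcal X$. The new density of group $i$ is therefore

$$q_i=p+\delta(\sigma_i-\operatorname{div}v_i)+O(\delta t_1/\Lambda).$$

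Release the new position $z$ with probability $\min_jq_j(z)/q_i(z)$, and otherwise release a fixed erasure symbol. The output law is the same in all groups, and erasure has probability $o(\delta/\Lambda)$.

*Upper bound: the loss.* By uniform approximation we may assume that $u$ is smooth and $L$-Lipschitz. If it has no zero, its cost is zero, so we may also assume $|u|\le LD$. Let the user accept when $u(z)>0$. Define

$$F_i:=\pi_i|\langle\nabla u,v_i\rangle|,\qquad F_i^*(x):=\sup_{0<T\le t_1}\frac1T\int_0^TF_i(\Phi^i_sx)\,ds.$$

Apart from erasure, a loss at $x$ requires $u(x)\ne0$ and $t\ge T$, where $T\le t_1$ is the first zero of $s\mapsto u(\Phi_s^ix)$. In that case

$$\pi_i|u(x)|\int_T^\infty\frac{dt}{t^2}=\frac{\pi_i|u(x)|}{T}\le F_i^*(x).$$

Hence, uniformly in $u$,

$$C(f,u)\le\frac\delta\Lambda\Big(\sum_i\int F_i^*\,dx+o(1)\Big). \tag{12}$$

We use the little Grothendieck theorem (Pisier 2012, Section 5). For vectors $a_i$ with $n:=\max_{\|\theta\|\le1}\sum_i|\langle\theta,a_i\rangle|$, it provides a probability vector $(\lambda_i)$ such that

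$$\Big\|\sum_i\xi_ia_i\Big\|^2\le c_G^2n^2\sum_i\lambda_i\xi_i^2\qquad\text{for all }\xi\in\mathbb R^k,$$

where $c_G=\sqrt{\pi/2}<1.26$. Apply it with $a_i=\pi_iv_i(x)$, and put $\beta_i:=c_Gn\lambda_i+\zeta/(2k)$. The matrix with columns $a_i/\sqrt{\beta_i}$ has squared operator norm at most $c_Gn$. Therefore

$$\max_{\|\theta\|\le1}\sum_i\frac{\pi_i^2\langle\theta,v_i(x)\rangle^2}{\beta_i}<\sum_i\beta_i<c_G\|v(x)\|_*+\zeta. \tag{13}$$

These conditions are open in $x$ and convex in $\beta$. A partition of unity gives positive continuous functions $\beta_i$ satisfying (13) throughout $\mathcal X$.

The one-sided maximal operator has norm at most 2 on $L^2(\mathbb R)$ (Hardy and Littlewood 1930). With $t_2:=\sqrt{t_1}$, it follows for each $x$ that

$$\int_0^{t_2}F_i^*(\Phi_s^ix)^2ds\le4\int_0^{t_2+t_1}F_i(\Phi_s^ix)^2ds.$$

Integrate against $dx/\beta_i(x)$. For $s\le t_2+t_1$, the flow changes this measure by a factor $1+o(1)$, uniformly. Since $t_1/t_2\to0$, we obtain $\int(F_i^*)^2/\beta_i\le(4+o(1))\int F_i^2/\beta_i$. By Cauchy–Schwarz and (13),

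$$\sum_i\int F_i^*\le\Big(\int\sum_i\beta_i\Big)^{1/2}\Big((4+o(1))\int\sum_i\frac{F_i^2}{\beta_i}\Big)^{1/2}\le(2+o(1))L\int\big(c_G\|v\|_*+\zeta\big).$$

Substitute in (12), let $\delta\to0$ and then $\zeta\downarrow0$, and optimize over $v$. The upper bound follows because $2c_G/\ln2<4$.

*Lower bound: duality.* Use the pairing $\sum_i\pi_i\langle G_i,v_i\rangle$. The dual unit ball of $\|\cdot\|_*$ is

$$\mathcal K:=\operatorname{conv}\{(\xi_1\theta,\dots,\xi_k\theta):\xi\in\{-1,1\}^k,\ \|\theta\|\le1\}.$$

We use two standard facts about a bounded convex open set. A $C_c^\infty$ function of integral zero is the divergence of a $C_c^\infty$ field. A bounded field orthogonal to all divergence-free $C_c^\infty$ fields is the gradient of a Lipschitz function.

By the first fact, choose $v^0$ with $\operatorname{div}v^0_i=\sigma_i$. Then $\mathcal B$ is the distance, in the norm $\int\|\cdot\|_*$, from $v^0$ to the subspace of $C_c^\infty$ tuples with equal divergences. The Hahn–Banach theorem gives a $\mathcal K$-valued $G$ that annihilates this subspace and pairs with $v^0$ to give $\mathcal B$.

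By the second fact, $G_i=-\nabla\psi_i$. Testing against tuples $(v,\dots,v)$ gives $\sum_i\pi_iG_i=0$. After adjusting constants and integrating by parts,

$$\sum_i\pi_i\psi_i=0,\qquad\sum_i\pi_i\int\psi_i\sigma_i=\mathcal B.$$

Replace $\psi_i(x)$ by $\mathbb E\psi_i((1-r)x+r\xi)$, where $\xi$ has a $C_c^\infty$ density and $r$ is small. The functions are now smooth up to the boundary. Their tuple of gradients remains in $\mathcal K$, the first identity is preserved, and the second sum is at least $\mathcal B-\zeta$.

Let $f$ be 0-fair. Given $Z$, draw $X'$ from the conditional law of $X$, independently of $(X,S)$. Then $X'$ is independent of $S$, so

$$\mathbb E[\psi_S(X)-\psi_S(X')]\ge\delta(\mathcal B-\zeta). \tag{14}$$

By (2), concavity of the minimum, and symmetry of $(X,X')$,

$$C(f,u)\ge\mathbb E\min(u_+(X),u_-(X'))=\tfrac12\mathbb E\varphi_0(u(X),u(X')). \tag{15}$$

*Lower bound: the target.* At each $x_0$, membership of the gradients in $\mathcal K$ gives a random $\theta$ in the unit ball with $\mathbb E|\langle\theta,e\rangle|\ge|\langle\nabla\psi_i(x_0),e\rangle|$ for all $i$ and $e$. With probability $\zeta$, replace $\theta$ by a uniformly chosen coordinate vector. Then

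$$\mathbb E|\langle\theta,e\rangle|\ge(1-\zeta)|\langle\nabla\psi_i(x_0),e\rangle|+\zeta\|e\|/d.$$

The gradients are uniformly continuous. Hence there is $h>0$ such that every cube $Q$ of side $h$ meeting $\mathcal X$ has a random $\theta_Q$ in the unit ball satisfying

$$\mathbb E|\langle\theta_Q,x-y\rangle|\ge(1-\zeta)|\psi_i(x)-\psi_i(y)|\quad\text{for all }i\text{ and }x,y\in Q\cap\mathcal X. \tag{16}$$

Fix an integer $n\ge d/\zeta$, and put $R:=\min(b,h/(4n))$ and $J:=\lceil\log_2(R/(\zeta\delta))\rceil$. Shift a grid of side $h$ by $(jh/n)(1,\dots,1)$, with $j$ uniform on $\{0,\dots,n-1\}$. Independently draw the wave $T$ of (7).

On each cube $Q$, let $u_1(x)/L$ be $T(\langle\theta_Q,x\rangle)$ clipped in absolute value to $\operatorname{dist}(x,\partial Q)$. The pieces are 1-Lipschitz and vanish on cube boundaries, so $u_1\in\mathcal U$.

A given $x$ is at distance less than $h/(2n)$ from a grid boundary for at most $d$ shifts. If $\|x-y\|\le R$, then with probability at least $1-\zeta$ both points lie in one cube and neither value is clipped. In that event (7) and (16) apply.

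For distant pairs, choose $a$ uniformly from a finite $R/4$-net of $\mathcal X$. Let $u_2(x)/L$ be $\|x-a\|-R/2$ clipped to $[-R/4,R/4]$. If $\|x-y\|>R$ and $\|x-a\|\le R/4$, then $\varphi_0(u_2(x),u_2(y))=LR/4$. So every distant pair has expected loss at least a positive constant independent of $\delta$.

Use $u_1$ with probability $1-\zeta$ and $u_2$ otherwise. Since $J\to\infty$ and $|\psi_i(x)-\psi_i(y)|\le D$, for small $\delta$ we have, for all $x,y,i$,

$$\mathbb E\varphi_0(u(x),u(y))\ge\frac{L}{2(J+1)}\Big((1-\zeta)^3|\psi_i(x)-\psi_i(y)|-\zeta\delta\Big).$$

Together with (14) and (15), this gives

$$M_0\ge\frac{L\delta}{4(J+1)}\Big((1-\zeta)^3(\mathcal B-\zeta)-\zeta\Big).$$

Finally $J\sim\log_2(1/\delta)$, and we let $\zeta\downarrow0$. □

## C Examples of the Cost of Mistrust

**Equal transport costs.** Let $\mathcal X=[0,1]$, $\pi_0=c=1/2$, $L=1$ and $\tau=0$. Let $P_s$ be $(1-\varepsilon)U$ plus an atom of mass $\varepsilon$ at the point $s$. Then $W_0=\varepsilon$, so the best guarantee from (1) is $\varepsilon/2$. The following three matchings all have transport cost $\varepsilon$.

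- Matching the two atoms directly has cost of mistrust $\varepsilon/4$ for the target $u(x)=x-1/2$.
- Matching equal quantiles, as in Feldman et al. (2015), pairs mass $1-2\varepsilon$ at distance $t=\varepsilon/(1-\varepsilon)$. By (4), some wave of period $2t$ has cost at least $(1-2\varepsilon)t/8\sim\varepsilon/8$.
- The relay of Theorem 3, with $N=(1-\varepsilon)/\varepsilon$ and $A=\ln N$, has cost at most $(1+o(1))\varepsilon/(4\log_2(1/\varepsilon))$ for every target. By Theorem 4 this is asymptotically optimal.

**Many directions.** Let $2\le k\le d$ and $\pi_i=1/k$. Take a $C_c^\infty$ probability density $\chi$ and put $\sigma_i:=\partial_i\chi$. The fields $v_i=\chi e_i$ show that $\mathcal B\le1/\sqrt k$, so

$$M_0\le(4+o(1))\frac{L\delta}{\sqrt k\,\log_2(1/\delta)}.$$

The group means are at pairwise distance $\sqrt2\,\delta$. If $Z$ is independent of $S$, Jensen's inequality and the triangle inequality give

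$$\mathbb E\|X-Z\|\ge\frac1k\sum_i\big\|\mathbb E[X|S=i]-\mathbb EZ\big\|\ge\frac{\delta}{\sqrt2}.$$

Every guarantee obtainable from (1) therefore exceeds the least cost by a factor of at least $(1-o(1))\sqrt{k/32}\,\log_2(1/\delta)$.
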